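# How hard is it to check all multipliers in the MPCC reformulation of a bilevel program?

Claude

*Autonomous unpublished manuscript*

**Abstract** Under Slater's condition, a feasible point of a bilevel program with convex lower level is locally optimal if and only if it is locally optimal for the Karush–Kuhn–Tucker reformulation (an MPCC) with every lower level multiplier. Under the constant rank condition the vertex multipliers suffice. We ask what this test costs without constant rank. For rational quadratic data satisfying Slater's condition, and MPCC-LICQ at all multipliers, it is complete for the universal theory of the reals. So is its first order version, B-stationarity. Hardness persists when the leader has a linear objective and no constraints, the follower projects a point onto an intersection of unit balls, and each single rational multiplier is tested by solving one linear system. For one such follower, no finite collection of linear or semidefinite multiplier rules characterizes B-stationarity. Under the same regularity assumptions and without upper level constraints, strict complementarity and proportional, positive definite reduced Hessians make B-stationarity decidable at the vertices, and in polynomial time. Neither strict complementarity nor proportionality can be dropped.

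**Keywords** Bilevel programming · Mathematical programs with complementarity constraints · B-stationarity · Constant rank · Existential theory of the reals

**Mathematics Subject Classification** 90C30 · 90C33 · 90C60

## 1 Introduction

In a bilevel program a leader fixes a vector $x\in\mathbb R^n$, and a follower answers with an element of

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y): g(x,y)\le 0\}\subseteq\mathbb R^m. \tag{1.1}$$

An optimistic leader solves

$$\min_{x,y}\{F(x,y): y\in\Psi(x)\}. \tag{1.2}$$

Throughout, $F$ is continuously differentiable, and $f,g_1,\dots,g_p$ are twice continuously differentiable and convex in $y$. There are no upper level constraints. We write $z=(x,y)$ and $L(z,u)=f(z)+u^\top g(z)$. The usual single-level substitute for (1.2) is the mathematical program with complementarity constraints (MPCC)

$$\min_{z,u}\{F(z): \nabla_yL(z,u)=0,\ g(z)\le0,\ u\ge0,\ u^\top g(z)=0\}. \tag{1.3}$$

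Let $\bar z=(\bar x,\bar y)$ be feasible for (1.2), and assume

**Slater's CQ:** $g(\bar x,y)<0$ for some $y$.

The set $\Lambda$ of all $u$ for which $(\bar z,u)$ is feasible for (1.3) is then a nonempty polytope. Dempe and Dutta [6] proved that $\bar z$ is a local optimal solution of (1.2) exactly if $(\bar z,u)$ is a local optimal solution of (1.3) for *all* $u\in\Lambda$. Under the constant rank constraint qualification (CRCQ) they reduced this infinite test to the vertices of $\Lambda$. In their Example 3.1 the follower projects a point onto the intersection of two moving unit discs. There CRCQ fails, and an additional upper level constraint $y_1y_2=0$ is used to make the midpoint of $\Lambda$ the decisive multiplier.

This raises the question of the present paper. Suppose that each single multiplier is easy to test. How hard is it to test them all?

The natural setting is the one where the linear independence constraint qualification MPCC-LICQ holds at every $(\bar z,u)$. Stationarity of each of these points is then decided by one linear system, see Luo et al. [9] and Scheel and Scholtes [16]. For the genericity of MPCC-LICQ in such reformulations see Allende and Still [1]. Linear independence in the lower level itself cannot be achieved by small perturbations in general [6,8].

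We show that the test of all multipliers is complete for the class $\forall\mathbb R$. It is thus as hard as deciding that an arbitrary system of polynomial equations has no real solution. This happens already at first order, and already for the follower of [6, Example 3.1] with more balls in a higher dimension.

Hardness of another kind is well known. Vicente et al. [17] proved that checking local optimality is NP-hard for linear bilevel programs, and Prokopyev and Ralphs [12] proved the same for approximating a local solution. Bolte et al. [5] showed that the global problem with polynomial data is $\Sigma_2^p$-hard. Local optimality is also hard in ordinary polynomial optimization, since a form is nonnegative exactly if the origin is a local minimizer, see [10,15]. That difficulty lies in terms of higher order. A first order descent direction for the linearization of an MPCC always has a short certificate, namely a branch of the complementarity system. The same holds in our setting under CRCQ, where one also guesses a vertex. Our result shows that such certificates disappear without CRCQ, unless $\mathrm{NP}=\exists\mathbb R$. Descriptions of tangent cones by means of all multipliers are known, see [9] and Gfrerer and Outrata [7]. We know of no earlier determination of their complexity.

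Section 2 states the first order test and gives conditions, not requiring CRCQ, under which vertices suffice. The completeness theorem is proved in Sect. 3. In Sect. 4 the same construction yields restrictions on optimality conditions that need no complexity assumption. Section 5 shows that strict complementarity alone does not remove the difficulty.

## 2 Stationary points of a bilevel program

Let $T$ be the tangent cone to $\operatorname{gph}\Psi$ at $\bar z$. It consists of all limits of $(z^j-\bar z)/\theta_j$ with $z^j\in\operatorname{gph}\Psi$ and $\theta_j\downarrow0$. The point $\bar z$ is *B-stationary* if $\nabla F(\bar z)d\ge0$ for all $d\in T$. Local optimal solutions are B-stationary. If $\nabla F(\bar z)d>0$ on $T\setminus\{0\}$, then $\bar z$ is a strict local optimal solution.

Inactive constraints have no local effect, so we assume $g(\bar z)=0$. Consider the Jacobians

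$$A=\nabla_yg(\bar z),\qquad G=\nabla_zg(\bar z),\qquad D(u)=\nabla_z\nabla_yL(\bar z,u).$$

Note that $D(u)$ is affine in $u$. For $u\in\Lambda$ let $T(u)$ be the set of all $d$ for which some $\eta\in\mathbb R^p$ satisfies the linearized constraints of (1.3):

$$D(u)d+A^\top\eta=0,\qquad G_id=0\ \text{ if }u_i>0,\qquad 0\le\eta_i\perp -G_id\ge0\ \text{ if }u_i=0. \tag{2.1}$$

**MPCC-LICQ at $(\bar z,u)$:** The linear map $(d,\eta)\mapsto\big(D(u)d+A^\top\eta,\ Gd,\ (\eta_i)_{i:u_i=0}\big)$ is onto.

We call $\bar z$ *regular* if Slater's CQ holds and MPCC-LICQ holds at $(\bar z,u)$ for all $u\in\Lambda$. A multiplier $u\in\Lambda$ is a *witness* if $\nabla F(\bar z)d<0$ for some $d\in T(u)$. The next lemma is essentially known [9,16]. We prove it in the form needed here.

**Lemma 2.1** *Let $\bar z$ be regular and $u\in\Lambda$.*

(a) *$T=\bigcup_{u'\in\Lambda}T(u')$. Hence $\bar z$ is B-stationary if and only if there is no witness.*

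(b) *If $u$ is a witness, then $(\bar z,u)$ is not a local optimal solution of (1.3). If $\nabla F(\bar z)d>0$ on $T(u)\setminus\{0\}$, then it is one.*

(c) *The multiplier $u$ is not a witness if and only if there are $\lambda,\mu$ with*

$$\nabla F(\bar z)=\lambda^\top D(u)-\mu^\top G,\qquad (A\lambda)_i=0\ \text{ if }u_i>0,\qquad \mu_i\ge0\ge(A\lambda)_i\ \text{ if }u_i=0. \tag{2.2}$$

*The equations in (2.2) have at most one solution.*

*Proof* Let feasible points $(z^j,u^j)$ of (1.3) converge to $(\bar z,u)$, and let $(z^j-\bar z)/\theta_j\to d$ with $\theta_j\downarrow0$. We claim that $d\in T(u)$. Along a subsequence all $u^j$ have the same support $J$, which contains that of $u$. Then $Gd\le0$, and $G_id=0$ for $i\in J$. Moreover,

$$0=\nabla_yL(z^j,u^j)=A^\top(u^j-u)+D(u)(z^j-\bar z)+o(\theta_j).$$

So $-D(u)d$ lies in the closure of the cone $\{A^\top\eta:\eta_i=0\text{ for }i\notin J,\ \eta_i\ge0\text{ if }u_i=0\}$. This cone is polyhedral, hence closed, and the claim follows.

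By Slater's CQ, multipliers exist and are uniformly bounded on $\operatorname{gph}\Psi$ near $\bar z$. The claim therefore gives the inclusion $\subseteq$ in (a). Applied to a sequence with $F(z^j)<F(\bar z)$ and $\theta_j=\|z^j-\bar z\|$, it gives the second assertion of (b).

Conversely, let $(d,\eta)$ solve (2.1). By MPCC-LICQ the map $\Theta(z,u')=(\nabla_yL(z,u'),g(z),(u_i')_{i:u_i=0})$ is a submersion at its zero $(\bar z,u)$. Hence there is a $C^1$ arc starting at $(\bar z,u)$ with velocity $(d,\eta)$, on which $\Theta$ takes the value $\theta\,\Theta'(\bar z,u)(d,\eta)$ at time $\theta$. For small $\theta\ge0$ the arc is feasible for (1.3). This completes (a) and (b).

If (2.1) and (2.2) hold, then $\nabla F(\bar z)d=-(A\lambda)^\top\eta-\mu^\top Gd\ge0$. Now suppose that $u$ is not a witness. Then $\nabla F(\bar z)d$ vanishes on the kernel of $\Theta'(\bar z,u)$. So, identically in $(d,\eta)$,

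$$\nabla F(\bar z)d=\lambda^\top(D(u)d+A^\top\eta)-\mu^\top Gd+\sum_{i:u_i=0}\nu_i\eta_i$$

with unique coefficients. Comparing terms gives the equations in (2.2) and $\nu_i=-(A\lambda)_i$. If $u_i=0$, we can make either $-G_id$ or $\eta_i$ equal to one, and all other components of $\Theta'(\bar z,u)(d,\eta)$ zero. This gives $\mu_i,\nu_i\ge0$. □

Thus a given multiplier is tested by solving a linear system and inspecting signs. Under CRCQ the multipliers $u^j$ in the proof can be chosen so that their limit is a vertex, as in [6, Corollary 3.3]. For rational data, failure of B-stationarity is then in NP. Vertices also suffice in the following situation.

**Theorem 2.2** *Let $\bar z$ be regular, and assume:*

(SC) *some $u^+\in\Lambda$ has only positive components;*

(PH) *there are a positive definite quadratic form $Q$ on $\ker A$ and an affine function $h$, positive on $\Lambda$, such that the restriction of $\nabla^2_{yy}L(\bar z,u)$ to $\ker A$ equals $h(u)Q$ for all $u\in\Lambda$.*

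*Then $\bar z$ is B-stationary if and only if no vertex of $\Lambda$ is a witness. If the derivatives at $\bar z$ are given as rational numbers, this can be decided in polynomial time.*

*Proof* Let $(\lambda,\mu)$ solve (2.2). Since $A^\top u^+=A^\top u$, we have $(u^+)^\top A\lambda=u^\top A\lambda=0$. Together with $A\lambda\le0$ this yields $A\lambda=0$.

Apply the first equation of (2.2) to the vectors $(0,v)$ with $v\in\ker A$. By (PH), $h(u)\lambda$ is the unique minimizer $\lambda^\circ$ of $\frac12Q(v)-\nabla_yF(\bar z)v$ on $\ker A$. This vector does not depend on $u$. Therefore

$$r(u):=(\lambda^\circ)^\top D(u)-h(u)\nabla F(\bar z)$$

is affine in $u$, and (2.2) is solvable if and only if

$$r(u)=\tilde\mu^\top G\quad\text{for some }\tilde\mu\text{ with }\tilde\mu_i\ge0\text{ whenever }u_i=0. \tag{2.3}$$

If a convex combination of multipliers with positive weights has a zero component, then that component vanishes for each of them. Hence (2.3) passes from the vertices to all of $\Lambda$.

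For the computation take $h(u)=v^\top\nabla^2_{yy}L(\bar z,u)v$ with a nonzero rational $v\in\ker A$, or $h=1$ if $\ker A=\{0\}$. By MPCC-LICQ, $G$ has full row rank. The only candidate in (2.3) is thus the affine function $\tilde\mu(u)=(GG^\top)^{-1}Gr(u)^\top$. It remains to check that $r(u)-\tilde\mu(u)^\top G$ vanishes on $\Lambda$, and that each $\tilde\mu_i$ is nonnegative on $\{u\in\Lambda:u_i=0\}$. This takes $2(n+m)+p$ linear programs. □

Condition (PH) holds whenever the follower projects a point onto an intersection of balls and half-spaces. The lower level problem of [6, Example 3.1] satisfies all assumptions of Theorem 2.2, although it violates CRCQ. We drop (SC) in the next section and (PH) in Sect. 5.

## 3 The search for a witness

Fix integers $q\ge2$ and $k\ge1$, and let $\Delta=\{u\in\mathbb R^q_+:\sum_iu_i=1\}$. Let $W$ be the set of words of length at most $k$ over $\{1,\dots,q\}$, including the empty word $\emptyset$. For $\omega=i_1\cdots i_j$ put $u^\omega=u_{i_1}\cdots u_{i_j}$. Denote the unit vectors of $\mathbb R^W$ by $e_\omega$. Define linear maps $S_i$ by

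$$S_ie_\omega=e_{\omega i}\ \text{ if }|\omega|<k,\qquad S_ie_\omega=0\ \text{ if }|\omega|=k,$$

and put $S(u)=\sum_iu_iS_i$. This map is nilpotent, so $I-S(u)$ is invertible.

The leader chooses $x=(\xi,b_2,\dots,b_q)$ with $\xi\in\mathbb R^W$, and we set $b_1=0$. The follower chooses $y=(v,t)\in\mathbb R^W\times\mathbb R$ and solves

$$\begin{aligned}
&\tfrac12\big(\|v\|^2+(t+1)^2\big)\to\min\\
&g_i=\tfrac12\big(\|v-2S_i\xi\|^2+(t-1-b_i)^2-1\big)\le0,&& i=1,\dots,q,\\
&g_\omega=\tfrac12\big(\|v-(1+\xi_\omega)e_\omega\|^2+t^2-1\big)\le0,&&\omega\in W.
\end{aligned} \tag{3.1}$$

Here the indices $i$ and the words $\omega$ label different constraints. The follower projects $(0,-1)$ onto an intersection of unit balls whose centers are affine in $x$.

**Lemma 3.1** *For problem (3.1) the point $\bar z=0$ is regular. The multipliers of the constraints $g_\omega$ vanish, and those of $g_1,\dots,g_q$ fill the simplex $\Delta$, which we identify with $\Lambda$. For $u\in\Delta$,*

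$$T(u)=\{(\xi,b,v,t):\ 0\le v-\xi\perp v-S(u)\xi\ge0,\quad t\ge b_i,\ u_i(t-b_i)=0\ \ \forall i\}. \tag{3.2}$$

*Proof* At the origin all constraints are active, and $\nabla_yf=(0,1)$, $\nabla_yg_i=(0,-1)$, $\nabla_yg_\omega=(-e_\omega,0)$. This gives $0\in\Psi(0)$ and the set $\Lambda$. A small positive multiple of $(1,\dots,1)$ is a Slater point.

For $d=(\xi,b,v,t)$ we have $-G_id=t-b_i$ and $-G_\omega d=v_\omega-\xi_\omega$. With $\eta_W=(\eta_\omega)_{\omega\in W}$,

$$D(u)d+A^\top\eta=\Big(2(v-S(u)\xi)-\eta_W,\ \ 2t-\sum_iu_ib_i-\sum_i\eta_i\Big).$$

The quantities

$$\alpha=v-\xi,\qquad\beta=v-S(u)\xi,\qquad\tau_i=t-b_i\quad(i=1,\dots,q) \tag{3.3}$$

are linear coordinates for $d$, because $\xi=(I-S(u))^{-1}(\beta-\alpha)$ and $t=\tau_1$. The last component of $D(u)d+A^\top\eta$ can be given any value by means of one $\eta_i$ with $u_i>0$. This proves both MPCC-LICQ and (3.2). □

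The inverse of $I-S(u)$ contains all monomials in $u$ of degree at most $k$. A linear objective can therefore evaluate a polynomial at the multiplier.

**Theorem 3.2** *For every real polynomial $P$ of degree at most $k$ in $q$ variables there is a linear objective $F_P$ with the following properties for the lower level problem (3.1) and $\bar z=0$:*

(a) *the set of witnesses is $\{u\in\Delta:P(u)<0\}$;*

(b) *if $u\in\Delta$ and $P(u)>0$, then $F_P>0$ on $T(u)\setminus\{0\}$.*

*For fixed $k$ and rational $P$, the bilevel program is computable in polynomial time.*

*Proof* Write $P(u)=\sum_\omega p_\omega u^\omega$ and let $M=1+\sum_\omega|p_\omega|$. Put $c_\emptyset=p_\emptyset-M$, $c_\omega=p_\omega+M$ for $|\omega|=k$, and $c_\omega=p_\omega$ otherwise. Define

$$F_P=c^\top\xi+2M\sum_\omega(v_\omega-\xi_\omega)+\sum_i(t-b_i).$$

The vector $\pi(u)=(I-S(u)^\top)^{-1}c$ has the components

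$$\pi_\omega(u)=\sum_{|\omega'|\le k-|\omega|}c_{\omega\omega'}\,u^{\omega'}. \tag{3.4}$$

On $\Delta$ we have $\sum_{|\omega'|=j}u^{\omega'}=1$ for each $j$. Consequently $\pi_\emptyset(u)=P(u)$, and $|\pi_\omega(u)-M|\le M-1$ for $\omega\ne\emptyset$. In the coordinates (3.3),

$$F_P=\sum_\omega\pi_\omega(u)\beta_\omega+\sum_\omega\big(2M-\pi_\omega(u)\big)\alpha_\omega+\sum_i\tau_i.$$

The coefficient of $\beta_\emptyset$ is $P(u)$, and every other coefficient is at least one. All coordinates are nonnegative on $T(u)$. The direction with $\beta_\emptyset=1$ and all other coordinates zero belongs to $T(u)$. This proves (a) and (b). Finally, $|W|=O(q^k)$. □

*Example 3.3* Take $q=k=2$ and $P(u)=4(u_1-u_2)^2-1$. The witnesses are the multipliers with $1/4<u_1<3/4$. Both vertices of $\Lambda$ give local optimal solutions of the MPCC, but the origin is not B-stationary. So the vertex test can fail without any upper level constraint.

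We turn to complexity. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$. We use two known facts.

(F1) It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball [14].

(F2) Let a subset of $\mathbb R$ be defined by an existential formula with integer polynomials of degree at most four. Then it either contains the interval $(0,2^{-2^N}]$ or is disjoint from it, where $N\ge2$ is a fixed polynomial in the length of the formula. This follows from the degree and bit size bounds for quantifier elimination [2, Theorem 14.16] and Cauchy's bound on roots.

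The next lemma turns an equation into a strict inequality by repeated squaring. This device is known, see Schaefer and Štefankovič [15]. We need a version with two additional properties.

**Lemma 3.4** *From an instance of (F1) one can compute in polynomial time an integer $q$ and a rational polynomial $P$ of degree at most eight in $q$ variables such that:*

(a) *$P$ takes a negative value on $\Delta$ if the instance is solvable, and $P>0$ on $\Delta$ otherwise;*

(b) *$P$ is positive at the vertices of $\Delta$ and has no rational zero in $\Delta$.*

*Proof* Add a slack variable and the equation $\|\zeta\|^2=1$, where $\zeta\in\mathbb R^\ell$ collects all variables. Let $\psi(\zeta)$ be the sum of the squared residuals of all equations. Then $\psi$ is coercive, and it has a zero exactly if the instance is solvable. Apply (F2) to $\{\theta:\exists\zeta\ \psi(\zeta)\le\theta\}$. We obtain $N$ such that $\psi$ has a zero as soon as it takes a value at most $2^{-2^N}$.

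Let $q=\ell+N+1$. For $u\in\Delta$ put $\zeta_j=8\ell u_j-2$ for $j\le\ell$. Put $r_0=1/4$ and $r_j=u_{\ell+j}/4$ for $1\le j\le N$. Define

$$E=\psi(\zeta)+\sum_{j=1}^N(r_j-r_{j-1}^2)^2,\qquad P=512E^2-r_N^4,$$

and let $\bar r_j=4^{-2^j}$.

Suppose that $\psi(\zeta)=0$, and choose $r_j=\bar r_j$. The corresponding numbers $u_1,\dots,u_{q-1}$ are positive, and their sum is at most $3/8+1/3$. They extend to a point of $\Delta$, at which $E=0$ and $P<0$.

Now let $u\in\Delta$ be any point with $P(u)\le0$. Then $E\le r_N^2/16$. Since $r_j,\bar r_j\in[0,1/4]$,

$$|r_j-\bar r_j|\le|r_j-r_{j-1}^2|+|r_{j-1}^2-\bar r_{j-1}^2|\le\tfrac14r_N+\tfrac12|r_{j-1}-\bar r_{j-1}|.$$

By induction $|r_N-\bar r_N|\le r_N/2$. Hence $0<r_N\le2\bar r_N$, and

$$0<u_{\ell+N}\le2^{-2^N}. \tag{3.5}$$

In particular $u$ is not a vertex. Further, $\psi(\zeta)\le E\le2^{-2^N}$, so the instance is solvable. Finally, $P(u)=0$ implies $r_N^2/E=\sqrt{512}$, which is impossible for rational $u$. □

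In the following theorem, convexity and regularity are promised properties of the input. They do not have to be verified.

**Theorem 3.5** *Consider problems (1.1), (1.2) given by rational polynomials of degree at most two, together with a rational regular point $\bar z$. It is $\forall\mathbb R$-complete to decide whether $\bar z$ is B-stationary, and also whether $\bar z$ is a local optimal solution.*

*Both questions remain $\forall\mathbb R$-hard for the lower level problems (3.1) with $k=8$, the point $\bar z=0$, and linear objectives such that:*

(a) *$(0,u)$ is a local optimal solution of (1.3) for every vertex $u$ of $\Lambda$;*

(b) *for every rational $u\in\Lambda$, the point $(0,u)$ is a local optimal solution of (1.3) if and only if (2.2) is solvable;*

(c) *the origin is either a strict local optimal solution of (1.2) or not B-stationary.*

*Proof* By (2.1), the existence of a witness is an existential sentence of polynomial length. So B-stationarity belongs to $\forall\mathbb R$.

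For local optimality, consider the set of all $\theta$ for which (1.3) has a feasible point with $\|z-\bar z\|^2\le\theta$ and $F(z)<F(\bar z)$. By convexity and Slater's CQ, $\bar z$ fails to be locally optimal exactly if this set contains all $\theta>0$. By (F2), this holds exactly if it contains $2^{-2^N}$. That number is defined by $N$ squarings, so we again obtain an existential sentence of polynomial length.

For hardness, take $P$ from Lemma 3.4 and $F_P$ from Theorem 3.2. If the instance of (F1) is solvable, there is a witness. The origin is then neither B-stationary nor locally optimal. Otherwise $P>0$ on $\Delta$, so $F_P>0$ on $T\setminus\{0\}$, and the origin is a strict local optimal solution. This proves hardness and (c). Properties (a) and (b) follow from Lemma 3.4(b), Theorem 3.2 and Lemma 2.1. □

The first part of the next corollary concerns methods that try to leave an artificial local solution of the MPCC by exchanging the multiplier. The second concerns reformulations other than (1.3).

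**Corollary 3.6** (a) *For every $N\ge2$ there is a problem with lower level (3.1), a linear objective and size polynomial in $N$ with the following property. The origin is not B-stationary, but $(0,u)$ is a local optimal solution of (1.3) for every rational $u\in\Lambda$ whose components have denominators smaller than $2^{2^N}$.*

(b) *Unless $\mathrm{NP}=\exists\mathbb R$, no polynomial time algorithm transforms the instances of Theorem 3.5 into MPCCs with rational quadratic data and a rational feasible point, in such a way that $\bar z$ is B-stationary exactly if the linearized MPCC has no descent direction at that point.*

*Proof* For (a), use the polynomial $P$ from the proof of Lemma 3.4 with $\psi(\zeta)=(\zeta^2-1)^2$ and the given $N$. It takes a negative value on $\Delta$, and it is positive wherever (3.5) fails.

For (b), the existence of a descent direction for a linearized MPCC is in NP. One guesses a branch of the complementarity system and solves a linear program. □

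*Remark 3.7* The balls can be replaced by half-spaces. Keep the objective of (3.1) and use the constraints $b_i-t-v^\top S_i\xi\le0$ and $\xi_\omega-v_\omega\le0$. Then $\Lambda$ and $G$ are unchanged, and

$$D(u)d+A^\top\eta=\Big(v-S(u)\xi-\eta_W,\ t-\sum_i\eta_i\Big).$$

So Lemma 3.1 and its consequences remain valid. The follower now solves a strongly convex quadratic program that satisfies Slater's CQ for every $x$.

## 4 Optimality conditions

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Fix the lower level problem and the point $\bar z$. By a *finite multiplier rule* we mean a condition stating that $\nabla F(\bar z)$ belongs to a given finite union of spectrahedral shadows.

Such rules are closed under finite conjunctions and disjunctions. Consider any MPCC in $z$ and auxiliary variables whose objective is $F(z)$ and whose constraints do not depend on $F$. Weak, C-, M- and strong stationarity at a fixed point above $\bar z$ are finite multiplier rules, and so is the absence of linearized descent directions. Polyhedra suffice in all these cases.

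**Theorem 4.1** *Consider (3.1) with $k=2$ and $\bar z=0$.*

(a) *Every nonempty closed semialgebraic cone $K$ is, for suitable $q$, a linear image of the intersection of $T$ with a linear subspace.*

(b) *For $q=5$, that is, for 36 unit balls in $\mathbb R^{32}$, no finite multiplier rule is equivalent to B-stationarity for all linear objectives.*

*Proof* (a) The case $K=\{0\}$ is trivial. Otherwise let $K_1$ be the intersection of $K$ with the unit sphere. By the finiteness theorem [3, Theorem 2.7.2], $K_1$ is a finite union of sets $\{w:p_{aj}(w)\ge0,\ j=1,\dots,J\}$ with polynomials $p_{aj}$. For large $C$ it is therefore the projection of the compact algebraic set

$$\Big\{(w,\sigma):\ \|w\|^2=1,\ \ \sum_{j=0}^J\sigma_j^2=C,\ \ \prod_a\sum_{j=1}^J\big(p_{aj}(w)-\sigma_j^2\big)^2=0\Big\}.$$

Introduce variables for products until all equations are quadratic, and embed the resulting compact set affinely into a simplex $\Delta$. Then $K_1=\chi(Z)$, where $\chi$ is affine and $Z\subseteq\Delta$ is the common zero set of polynomials $h_j$ of degree at most two.

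Intersect $T$ with the subspace given by

$$t=0,\qquad b=0,\qquad v=\xi,\qquad\sum_i\xi_{\omega i}=\xi_\omega\ \text{ for }|\omega|<2.$$

By (3.2), each point of this intersection satisfies $\xi_\emptyset\ge0$ and $\xi_{\omega i}\ge u_i\xi_\omega$ for some $u\in\Delta$. Summation over $i$ forces equality in the latter inequalities. The intersection thus consists exactly of the points with $\xi_\omega=su^\omega$, where $s\ge0$ and $u\in\Delta$.

On this set, $s\,h_j(u)$ and $s\,\chi(u)$ are linear functions of $\xi$. Add the linear equations $s\,h_j(u)=0$ and apply the linear map $s\,\chi(u)$. The image is $K$.

(b) Let $\mathcal S$ be the convex cone of linear objectives for which the origin is B-stationary. Each linear objective has a unique representation

$$c^\top\xi+a^\top(v-\xi)+\sum_i\gamma_i(t-b_i).$$

Map it to the function $\pi_\emptyset$ on $\Delta$ given by (3.4). This map is linear. The number $\pi_\emptyset(u)$ is the value of the objective at the direction in $T(u)$ with $\beta=e_\emptyset$, $\alpha=0$, $\tau=0$. So members of $\mathcal S$ are mapped to nonnegative functions. By Theorem 3.2, every polynomial of degree at most two that is nonnegative on $\Delta$ is the image of a member of $\mathcal S$.

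After homogenization, the image of $\mathcal S$ is therefore the cone of copositive $5\times5$ matrices. Bodirsky et al. [4] proved that this cone is not a spectrahedral shadow. Hence $\mathcal S$ is not one either. The convex hull of finitely many spectrahedral shadows is a spectrahedral shadow [11]. So the convex set $\mathcal S$ is not a finite union of such sets. □

In particular, for the follower in (b), no finite set of multipliers chosen independently of $F$ can replace the vertices in Theorem 2.2.

## 5 Strict complementarity

Problem (3.1) satisfies (PH), but its constraints $g_\omega$ violate (SC). One might suspect that these weakly active constraints are the only source of the difficulty. The last theorem shows that arbitrarily small differences in the shape of the constraints have the same effect.

**Theorem 5.1** *Fix a rational $\delta\in(0,1/4]$. Both questions of Theorem 3.5 remain $\forall\mathbb R$-hard if (SC) holds, $F$ is linear, and the follower projects a fixed point onto an intersection of axis-parallel ellipsoids. The centers are affine in $x$. The defining diagonal matrices are constant, with diagonal entries in $[1-2\delta,1+2\delta]$. Moreover, every vertex of $\Lambda$ gives a local optimal solution of (1.3).*

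*Proof* Take $P$ from Lemma 3.4, homogenize it to degree eight by means of $\sum_iu_i$, and substitute $u_i=w_i^2$. The resulting form $\Phi(w)$ on $\mathbb R^q$ has degree 16. It is nonnegative exactly if the instance of (F1) is unsolvable. Let $M$ be one plus the sum of the absolute values of its coefficients.

*Step 1: a sum of ratios.* Let $k\in\{16,18\}$, $\|w\|_\infty\le1$ and $0<\varepsilon\le\delta/18$. Applying the fundamental theorem of calculus $k$ times gives

$$\frac1{k!\,(2\varepsilon)^k}\sum_{\sigma\in\{\pm1\}^k}\frac{\sigma_1\cdots\sigma_k}{1+\varepsilon\sum_j\sigma_jw_{i_j}}
=w_{i_1}\cdots w_{i_k}\cdot\frac1{2^k}\int_{[-1,1]^k}\Big(1+\varepsilon\sum_j\theta_jw_{i_j}\Big)^{-k-1}d\theta. \tag{5.1}$$

The mean value on the right is at least one by Jensen's inequality. The linear term in the Taylor expansion of the integrand has mean zero. So the mean value is at most $1+\|w\|_\infty^2$ if $\varepsilon$ is small enough. Fix such a rational $\varepsilon$, which depends only on $\delta$.

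In $\Phi(w)+2M\sum_iw_i^{18}$, replace every monomial by the left side of (5.1). In polynomial time this produces a function

$$R(w)=\sum_{j=1}^J\frac{c_j}{1+l_j(w)}$$

with linear forms $l_j$ satisfying $|l_j(w)|\le\delta\|w\|_\infty$. For $\|w\|_\infty\le1$ we have

$$R(w)\ge\Phi(w)+M\|w\|_\infty^{18},\qquad R(w)=\Phi(w)+O(\|w\|_\infty^{18}).$$

Thus $R\ge0$ on the cube if $\Phi\ge0$. Otherwise $R$ is negative at points arbitrarily close to zero. In both cases $R(\pm e_i)>0$ for the unit vectors $e_i$.

*Step 2: the bilevel program.* For $i=1,\dots,q$ put

$$H_i=\operatorname{diag}\big(1+2l_j(e_i)\big)_j,\qquad H_{q+i}=\operatorname{diag}\big(1-2l_j(e_i)\big)_j,$$

and let $H_0=H_1$. The leader chooses $x=(s,b_2,\dots,b_{2q})$, and we set $b_0=-s$, $b_1=0$. With $\mathbf 1=(1,\dots,1)^\top$, the follower chooses $(v,t)\in\mathbb R^J\times\mathbb R$ and solves

$$\begin{aligned}
&\tfrac12\big(\|v-2s\mathbf 1\|^2+(t+1)^2\big)\to\min\\
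&g_i=\tfrac12\big(v^\top H_iv+(t-1-b_i)^2-1\big)\le0,\qquad i=0,\dots,2q.
\end{aligned}$$

In the variables $(v-2s\mathbf 1,t)$ this is a projection problem of the stated form. The leader minimizes $F=c^\top v+\kappa t$, where $\kappa=1+2\sum_j|c_j|$.

At $\bar z=0$ the set $\Lambda$ is the standard simplex in $\mathbb R^{2q+1}$, so (SC) holds. The point $(v,t)=(0,1)$ is a Slater point. Write $H(u)=\sum_iu_iH_i$ and $\tau_i=t-b_i$. Then $-G_id=\tau_i$ and

$$D(u)d+A^\top\eta=\Big((I+H(u))v-2s\mathbf 1,\ \ 2t-\sum_iu_ib_i-\sum_i\eta_i\Big).$$

The quantities $\tau_0,\dots,\tau_{2q}$ and $(I+H(u))v-2s\mathbf 1$ are linear coordinates for $d$. As in Lemma 3.1, the origin is regular, and

$$T(u)=\{d:\ (I+H(u))v=2s\mathbf 1,\ \ \tau\ge0,\ \ u^\top\tau=0\}.$$

The function $\rho(u)=2c^\top(I+H(u))^{-1}\mathbf 1$ is Lipschitz continuous on the nonnegative orthant, and $|\rho|\le\kappa-1$ there. If $u\in\Lambda$ and $u_0=0$, then

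$$\rho(u)=R(w(u)),\qquad\text{where } w(u)_i=u_i-u_{q+i}.$$

These points $w(u)$ fill the convex hull of the vectors $\pm e_i$, which is a neighborhood of zero.

*Step 3: $\Phi$ takes a negative value.* Choose $u\in\Lambda$ with $u_0=0$ and $\rho(u)<0$. The direction with $s=1$, $t=b_2=\dots=b_{2q}=0$ and $v=2(I+H(u))^{-1}\mathbf 1$ lies in $T(u)$. Its objective value is $\rho(u)$. So the origin is not B-stationary.

*Step 4: $\Phi$ is nonnegative.* Let $(z,u)$ be feasible for (1.3), with $z$ close to zero. The constraints give $\tau\ge0$. The equation $\nabla_yL=0$ gives

$$F=s\rho(u)+\kappa t,\qquad\sum_iu_i(1-\tau_i)=1+t. \tag{5.2}$$

If $s\le0$, then $\tau_0\ge0$ means $t\ge|s|$, and hence $F\ge0$.

Let $s>0$. Since $0\le\tau_1<\tau_0<1$ and $H_0=H_1$, we have $g_0<g_1\le0$. Thus $u_0=0$. From $g_1\le0$ we get $\|v\|^2\le4t$. For each active constraint it follows that

$$\tau_i\le2\tau_i-\tau_i^2=v^\top H_iv\le6t.$$

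By (5.2), $\sum_iu_i=1+O(t)$. The normalized vector $\hat u=u/\sum_iu_i\in\Lambda$ therefore satisfies $\rho(u)=R(w(\hat u))+O(t)$. Consequently

$$F=sR(w(\hat u))+t\big(\kappa+O(s)\big). \tag{5.3}$$

As $R\ge0$, we obtain $F\ge0$ for $z$ near zero. By Slater's CQ every nearby point of $\operatorname{gph}\Psi$ has a multiplier. So the origin is a local optimal solution, and in particular it is B-stationary. This proves hardness.

Finally, the case $s\le0$ and formula (5.3) did not use the sign of $\Phi$. Near the vertex of $\Lambda$ with $u_0=1$, only $s\le0$ is possible. Near any other vertex, $R(w(\hat u))>0$ because $R(\pm e_i)>0$. Hence every vertex gives a local optimal solution of (1.3). □

## References

1. Allende, G.B., Still, G.: Solving bilevel programs with the KKT-approach. Math. Program. **138**, 309–332 (2013)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
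3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
5. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
6. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. **131**, 37–48 (2012)
7. Gfrerer, H., Outrata, J.V.: On computation of generalized derivatives of the normal-cone mapping and their applications. Math. Oper. Res. **41**, 1535–1556 (2016)
8. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
9. Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)
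10. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
11. Netzer, T., Sinn, R.: A note on the convex hull of finitely many projections of spectrahedra. arXiv:0908.3386 (2009)
12. Prokopyev, O.A., Ralphs, T.K.: On the complexity of finding locally optimal solutions in bilevel linear optimization. COR@L Technical Report 24T-015, Lehigh University (2024)
13. Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Math. Program. **70**, 159–172 (1995)
14. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
15. Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. Theory Comput. Syst. **68**, 195–226 (2024)
16. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
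17. Vicente, L., Savard, G., Júdice, J.: Descent approaches for quadratic bilevel programming. J. Optim. Theory Appl. **81**, 379–399 (1994)
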